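\documentclass[11pt]{article}
\usepackage{fullpage,parskip}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Limits of $k$-wise Distortion Distributions\\ for Intrinsic Dimension Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pairwise distortion distribution (PDD) of a source gives a lower bound on its information dimension and its quantization dimension. A natural way to strengthen this bound is to use the joint law of the distortions among $k$ independent samples. We study how much can be gained in this way. Our sources lie in $\R^n$ and have finite moments of all orders, and dimensions are read as upper limits. First, for Euclidean distortion, the $k$-wise law determines both dimensions to within $n(n+1)/(2k)$. Second, for every $\eps>0$ we construct a source of dimension $n-n/k$ and an absolutely continuous source under which every event concerning the distortions among $k$ samples has the same probability up to a factor $e^\eps$. So when probabilities are known up to an arbitrarily small relative error, the order $1/k$ is optimal for fixed $n$, and for scalar sources the constant is optimal too. Third, we construct pairs of sources whose $k$-wise laws are exactly equal. In one pair the quantization dimensions differ by $\Omega(1/(k\log^2k))$, which for fixed $n$ and fixed Euclidean distortion is optimal up to the logarithmic factor. In another pair one source is absolutely continuous and the other has information dimension $n-\Omega(n/(k^{5/2}\log k))$. Our upper bound does not match this last exponent.
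\end{abstract}

\section{Introduction}

The intrinsic dimension of a continuous-valued source describes how fast the cost of representing it grows with the required precision. The R\'enyi information dimension \citep{renyi}, which equals the rate-distortion dimension \citep{kd}, plays this role for long block codes. The quantization dimension plays it for a single codebook \citep{gl}. Both depend on the source at arbitrarily fine scales, so it is useful to bound them by statistics that involve only a few samples at a time.

The simplest such statistic is the pairwise distortion distribution (PDD) of \citet{ncmm}, which extends the correlation integral of \citet{gp}. \citet{cnj} show that the exponent of the PDD at zero is a lower bound on these dimensions. They also use importance sampling to estimate very small PDD values with small relative error. Their upper bound needs more than the PDD, since it inverts the conditional PDD at each source point, and their mixture examples show that the two bounds can be far apart.

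This suggests recording all distortions among $k$ samples instead of two. The resulting law contains the first $k-1$ moments of the conditional PDD and the random codebook quantization (RCQ) error for all codebooks of size less than $k$. The laws for all $k$ together determine the source up to isometry \citep{gromov}. We ask how accurately one fixed $k$ determines the dimension.

Sources that share such statistics have a long history. For $k=2$ see \citet{rs} and \citet{mn}; \citet{troscheit} gives two Cantor measures with the same PDD, both of the same dimension. For larger $k$, the differences among three samples determine a bounded source up to translation, while trigonometric and band-limited constructions give distinct functions with equal correlations up to any fixed order \citep{ak,yi,gm,jk}. These results concern uniqueness and do not separate dimensions. For unlabeled discrete distributions, finitely many collision probabilities do not determine support size or entropy \citep{rrss,gates}. In $\R^n$, however, $k$ samples also reveal their relative positions, and we will see that this limits the ambiguity. Closest in spirit is the work of \citet{ss} on the dimension at which a random fractal contains an open set of $k$-point patterns. We need to match the probabilities of all patterns, including the nearly coincident ones from which the PDD dimension is read. To our knowledge, sources in $\R^n$ with equal $k$-wise laws and different information or quantization dimensions were not known for any $k\ge3$.

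Our results, for sources with finite moments of all orders, are the following.
\begin{itemize}
\item The Euclidean $k$-wise distortion distribution determines the upper information and quantization dimensions to within $n(n+1)/(2k)$. The law of the difference vectors determines them to within $n/k$.
\item The gap $n/k$ is attained by sources whose $k$-wise probabilities agree up to any prescribed positive relative error.
\item With exact agreement, the gap can be $\Omega(1/(k\log^2k))$ for the quantization dimension, at a fixed distortion exponent. It can be $\Omega(n/(k^{5/2}\log k))$ for the information dimension, with one of the two sources absolutely continuous.
\end{itemize}

\section{$k$-wise Distortion Distribution}\label{sec:def}

Throughout, a \emph{source} is a random vector $X$ in $\R^n$ with finite moments of all orders, $X_1,X_2,\dots$ are independent copies of $X$, and $k\ge2$. The distortion is $\rho(x,y)=\|x-y\|^\nu$ for a norm $\|\cdot\|$ and $\nu>0$. It is \emph{Euclidean} if the norm is. Logarithms are natural.

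Let $\mu_O(L)$ be the least expected distortion of a codebook with $L$ points. Put $F(r;x)=\Prob(\rho(X,x)\le r)$. The PDD, the averaged inverse conditional PDD, and the RCQ error of $L$ codewords drawn from the source are
\[
F(r)=\E F(r;X),\quad G(q)=\E\!\int_0^\infty\!\one\{F(r;X)\le q\}\,dr,\quad
\mu_Q(L)=\E\!\int_0^\infty\!(1-F(r;X))^L\,dr .
\]
Write $[X]_\delta=\lfloor X/\delta\rfloor\in\Z^n$. In the notation of \citet{cnj}, the information, quantization and RCQ dimensions are
\[
d_I=\lim_{\delta\to0}\frac{H([X]_\delta)}{\log(1/\delta)},\qquad
d_O=\lim_{L\to\infty}\frac{\nu\log L}{\log(1/\mu_O(L))},\qquad
d_Q=\lim_{L\to\infty}\frac{\nu\log L}{\log(1/\mu_Q(L))},
\]
and the lower and upper PDD dimensions are
\[
\underline d_Q=\lim_{r\to0}\frac{\nu\log F(r)}{\log r},\qquad
\overline d_Q=\lim_{q\to0}\frac{\nu\log q}{\log G(q)} .
\]
They prove, for $p$-norms, that $\underline d_Q\le d_I\le d_O\le d_Q\le\overline d_Q$ when the limits exist. We use the superscripts $+$ and $-$ for upper and lower limits.

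\begin{definition}[$k$-wise laws]
The $k$-wise distortion distribution ($k$-DD) of $X$ is the law of the matrix $(\rho(X_i,X_j))_{i,j\le k}$. The $k$-wise difference law of $X$ is the law of
\[
D_k(X)=(X_2-X_1,\dots,X_k-X_1).
\]
\end{definition}

The $2$-DD is the PDD. The difference law determines the $k$-DD for all norms and exponents at once. We also use it for distributions on discrete abelian groups. The next definition describes what relative-error estimates can distinguish, however rare the events they reach.

\begin{definition}[Relative closeness]
Two laws $P,P'$ are $\eps$-close if $e^{-\eps}P(A)\le P'(A)\le e^\eps P(A)$ for every measurable set $A$.
\end{definition}

The case $\eps=0$ is equality. Closeness is preserved when the same map or Markov kernel is applied to both laws, and the parameters $\eps$ add under finite or countable products.

Section~\ref{sec:bounds} gives the dimension bounds, and Section~\ref{sec:close} shows that the bounds for difference laws are attained for every $\eps>0$. Section~\ref{sec:exact} treats $\eps=0$. All proofs are in Section~\ref{sec:proofs}.

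\section{$k$-wise Dimension Bounds}\label{sec:bounds}

For a discrete variable $U$ and $0<s<1$, let $Z_s(U)=\sum_u\Prob(U=u)^s$ and $H_s(U)=(1-s)^{-1}\log Z_s(U)$. Let $H_1=H$ be the Shannon entropy. We use the same notation for laws. The upper R\'enyi dimension of order $s$ is
\[
R_s(X)=\limsup_{\delta\to0}\frac{H_s([X]_\delta)}{\log(1/\delta)},\qquad\text{so that } R_1=d_I^+ .
\]
Let $V_k(X)$ be obtained by applying one independent, Haar-distributed orthogonal matrix to all $k-1$ vectors of $D_k(X)$. Its law depends only on the Euclidean $k$-DD.

\begin{theorem}[$k$-wise dimension bounds]\label{thm:bounds}
For every source $X$ in $\R^n$ and $0<s\le1$,
\begin{align*}
(k-1)R_s(X)&\le R_s(D_k(X))\le kR_s(X),\\
(k-1)R_s(X)&\le R_s(V_k(X))\le kR_s(X)+\tbinom n2 .
\end{align*}
\end{theorem}

These are elementary entropy inequalities, of the kind used for sums of independent variables by \citet{wsv}. They give the benchmark for our examples.

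\begin{corollary}\label{cor:bounds}
Let $X,Y$ be sources in $\R^n$ and $\eps\ge0$. Suppose either that their $k$-wise difference laws are $\eps$-close, and put $g=0$, or that their Euclidean $k$-DDs are $\eps$-close, and put $g=\binom n2$. Then
\[
(k-1)\,d_O^+(Y)\le k\,d_O^+(X)+g,\qquad
(k-1)\,d_I^+(Y)\le e^\eps\big(k\,d_I^+(X)+g\big).
\]
In particular,
\[
|d_O^+(X)-d_O^+(Y)|\le\frac{n+g}{k},\qquad
|d_I^+(X)-d_I^+(Y)|\le\frac{n+g}{k}+n\eps .
\]
\end{corollary}

For scalar sources $g=0$ in both cases.

\section{Sources that Attain the Bounds}\label{sec:close}

\begin{theorem}[Sharpness under relative error]\label{thm:close}
Let $n\ge1$, $k\ge2$, $\eps>0$, and put $d=n-n/k$. There are sources $X,Y$ in $\R^n$ with $\eps$-close $k$-wise difference laws such that $Y$ is absolutely continuous and, for every norm and every $\nu>0$,
\[
\underline d_Q(X)=d_I(X)=d_O(X)=d,\qquad
\underline d_Q(Y)=d,\qquad d_I(Y)=d_O(Y)=n .
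\]
If $\nu<d$, then also $d_Q(X)=\overline d_Q(X)=d$ and $d_Q(Y)=\overline d_Q(Y)=n$.
\end{theorem}

The PDD lower bound is exact for $X$ and misses the dimension of $Y$ by $n/k$. No rule that tolerates a relative error $e^\eps$ in the $k$-wise probabilities can certify a better lower bound for $Y$, or an upper bound below $n$ for $X$. Hence the bound $n/k$ for difference laws is optimal under relative error. For the Euclidean $k$-DD the bound is optimal when $n=1$, and within a factor $(n+1)/2$ of optimal in general.

The sources are built digit by digit. A random subset of $\Z_p$ with slightly more than $p^{1-1/k}$ elements contains every pattern of $k$ distinct points about equally often. It can still be told apart from the uniform law, because its samples collide more often. We therefore add to both laws a common component of small mass, concentrated enough to account for nearly all collisions. Masking by common heavy elements is a known device in distribution testing \citep{valiant}.

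\section{Sources with Identical $k$-wise Laws}\label{sec:exact}

A law on $\Z_p$ whose Fourier transform has no zeros is determined up to translation by its $3$-wise difference law \citep{ak}. For exact equality we therefore replace the random digits by digits with few nonzero Fourier coefficients.

\subsection{Quantization dimension}

\begin{theorem}\label{thm:quant}
For every $\nu>0$ there is $c_\nu>0$ with the following property. For every $k\ge2$ there are scalar sources $X,Y$ with equal $k$-wise difference laws, and a number $d\ge c_\nu/\log k$, such that
\[
d_O^+(X)\le d,\qquad d_O^-(Y)\ge d\Big(1+\frac{c_\nu}{k\log k}\Big).
\]
\end{theorem}

Corollary~\ref{cor:bounds} allows a relative gap of $1/(k-1)$ and an additive gap of $1/k$. The theorem reaches these up to factors $O(\log k)$ and $O(\log^2k)$. Its digits come from the classical family $1-\cos(2\pi(u+\theta)/(k+1))$ on $\Z_{k+1}$, whose phase $\theta$ is invisible to $k$ samples \citep[cf.][]{gm}. One phase gives a digit probability zero and another does not. R\'enyi entropies of small order are sensitive to this.

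\subsection{Information dimension}

\begin{theorem}\label{thm:info}
There is an absolute constant $c>0$ such that, for all $n\ge1$ and $k\ge2$, there are sources $X,Y$ in $\R^n$ with equal $k$-wise difference laws for which $Y$ is absolutely continuous and
\[
d_I^+(X)\le n\Big(1-\frac{c}{k^{5/2}\log k}\Big).
\]
\end{theorem}

In particular, no finite $k$ decides whether a source has a density. The proof starts from two finite laws with slightly different entropies. It then hashes their tensor powers at a rate between the two entropies, which makes one of them nearly uniform and leaves the other with an entropy deficit.

\subsection{Bounded sources}

The sources above have unbounded support. For Euclidean distortion in the plane, bounded sources suffice.

\begin{corollary}\label{cor:circle}
Let $\psi(x)=(\cos2\pi x,\sin2\pi x)$, and let $X,Y$ be scalar sources with $\eps$-close $k$-wise difference laws, $\eps\ge0$. Then $\psi(X)$ and $\psi(Y)$ have $\eps$-close Euclidean $k$-DDs, and $\psi$ preserves $d_I^\pm$ and $d_O^\pm$. So the scalar gaps in these dimensions in Theorems~\ref{thm:close}--\ref{thm:info} also occur on the unit circle.
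\end{corollary}

\section{Conclusion}

For sources in a fixed Euclidean space with finite moments, the distortions among $k$ samples determine the upper information and quantization dimensions to within $O(1/k)$. This order cannot be improved when the probabilities carry any positive relative error. With exact probabilities it can be improved by at most a factor $O(\log^2k)$ for the quantization dimension. We leave two gaps open. For exact laws and fixed $n$, the worst ambiguity in information dimension lies between the orders $k^{-5/2}/\log k$ and $1/k$. For the Euclidean $k$-DD under vanishing relative error, the coefficient of $1/k$ lies between $n$ and $n(n+1)/2$, which agree only for $n=1$.

\section{Detailed Proofs}\label{sec:proofs}

\subsection{Preliminaries: entropy and quantization}

We use the following standard facts for $0<s\le1$. The entropy $H_s$ is additive over independent variables and nonincreasing in $s$. If $U'$ can take at most $M$ values once $U$ is known, then $H_s(U')\le H_s(U)+\log M$. By concavity, the entropy of a mixture is at least the infimum of the entropies of its components.

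It follows that an isometry changes $H_s([V]_\delta)$ by at most a constant depending on the dimension, and that multiplying $\delta$ by $t\ge1$ changes it by $O(1+\log t)$. For a source $V$ in $\R^m$ the moment assumption gives $H_s([V]_1)<\infty$, and hence $R_s(V)\le m$.

\begin{lemma}\label{lem:approx}
Let $V$ be a source in $\R^m$. Along a sequence $\delta\to0$, let $V_\delta$ be discrete random vectors with $\E\|V-V_\delta\|^q\le C_q\delta^q$ for every $q\ge1$. Then $H_s([V]_\delta)\le H_s(V_\delta)+o(\log(1/\delta))$ for $0<s\le1$.
\end{lemma}

\begin{proof}
The integer vector $W=[V]_\delta-[V_\delta]_\delta$ has moments bounded uniformly in $\delta$. So $H(W)=O(1)$, which settles $s=1$. For $s<1$, fix $\eta>0$ and let $A=\{\|W\|_\infty\le\delta^{-\eta}\}$. Split each probability according to $A$, and use
$\Prob([V]_\delta=v,\,A^c)\le\Prob([V]_\delta=v)^{1/2}\,\Prob(A^c)^{1/2}$. This gives
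\[
Z_s([V]_\delta)\le(3\delta^{-\eta})^mZ_s(V_\delta)+\Prob(A^c)^{s/2}Z_{s/2}([V]_\delta).
\]
The last term tends to zero, since $Z_{s/2}([V]_\delta)=O(\delta^{-m})$ and $\Prob(A^c)$ decays faster than every power of $\delta$. As $Z_s\ge1$ and $\eta$ is arbitrary, the claim follows.
\end{proof}

Parts (a) and (b) of the next lemma adapt the connection between quantization and R\'enyi dimensions \citep{knz} to unbounded sources.

\begin{lemma}\label{lem:quant}
Let $X$ be a source and $d>0$.
\begin{itemize}
\item[(a)] If $R_s(X)\le d$ for $s=d/(d+\nu)$, then $d_O^+(X)\le d$.
\item[(b)] If $d_O^+(X)<d$ and $d/(d+\nu)\le s<1$, then $R_s(X)\le d$.
\item[(c)] If $d>\nu$ and $R_s(X)\le d$ for $s=1-\nu/d$, then $d_Q^+(X)\le d$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $z_j=Z_s([X]_{2^{-j}})$. Consider a codebook that contains the origin or an independent copy of $X$. Let $\pi_j$ be the probability that it has no point in the dyadic cube of side $2^{-j}$ containing $X$. Classify $X$ by the first level at which this happens, and apply H\"older's inequality at level $0$. For every $J$ and $\eta\in(0,1)$, the expected distortion is then at most
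\begin{equation}\label{eq:levels}
C_\eta\pi_0^{1-\eta}+C\sum_{j=1}^J2^{-j\nu}\pi_j+C2^{-J\nu}.
\end{equation}

(a) Let $\tau\to0$ and $J=\lceil\nu^{-1}\log_2(1/\tau)\rceil$. Since $(1-s)d=\nu s$, we have $z_j\le2^{j\nu s}\tau^{-o(1)}$ uniformly for $0\le j\le J$. Take as codewords the origin and one point from each cube of level $j\le J$ with mass at least $\tau2^{j\nu}$. Their number is at most $1+\sum_j(\tau2^{j\nu})^{-s}z_j\le\tau^{-s-o(1)}$. Also $\pi_j\le(\tau2^{j\nu})^{1-s}z_j\le2^{j\nu}\tau^{1-s-o(1)}$. By \eqref{eq:levels} the distortion is at most $\tau^{1-s-o(1)}$, so $d_O^+\le\nu s/(1-s)=d$.

(b) Choose $d'\in(d_O^+(X),d)$, so that $\mu_O(L)\le CL^{-\nu/d'}$. A ball of radius $\delta$ meets at most $K$ cubes of side $\delta$, with $K$ independent of $\delta$. By Markov's inequality, the mass outside the $KL$ heaviest cubes is at most $\delta^{-\nu}\mu_O(L)$. Order the cubes by decreasing mass, and cut the list at the positions $KL_i$, where $L_i=2^i\lceil\delta^{-d'}\rceil$, $i\ge0$. H\"older's inequality on each block gives
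\[
Z_s([X]_\delta)\le(KL_0)^{1-s}+\sum_{i\ge0}(KL_{i+1})^{1-s}\big(C2^{-i\nu/d'}\big)^s=O\big(\delta^{-d'(1-s)}\big).
\]
The series converges because $1-s<\nu s/d'$.

(c) Take $J=\lceil\nu^{-1}\log_2L\rceil$. Now $z_j\le2^{j\nu}L^{o(1)}$ for $0\le j\le J$. Since $(1-x)^L\le(Lx)^{s-1}$ for $0<x\le1$, a random codebook has $\pi_j\le L^{s-1}z_j$. So \eqref{eq:levels} gives $\mu_Q(L)\le L^{-\nu/d+o(1)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounds} and Corollary~\ref{cor:bounds}: dimension bounds}

Given $X_1$ and the orthogonal matrix, both $D_k(X)$ and $V_k(X)$ are isometric images of $(X_2,\dots,X_k)$. By the mixture inequality, their discretizations have entropy at least $(k-1)H_s([X]_\delta)-O(1)$. This proves the lower bounds.

For the upper bounds, replace each $X_i$ by $\delta[X_i]_\delta$. Replace the orthogonal matrix by the nearest point of a $\delta$-net of the orthogonal group with $O(\delta^{-n(n-1)/2})$ elements. The resulting error is at most $C\delta(1+\sum_i\|X_i\|)$. The approximation of $D_k(X)$ has entropy at most $kH_s([X]_\delta)$, and that of $V_k(X)$ has at most $\binom n2\log(1/\delta)+O(1)$ more. Lemma~\ref{lem:approx} completes the proof of the theorem.

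The Euclidean distortions determine the Gram matrix of $D_k(X)$, and two tuples with the same Gram matrix differ by an orthogonal map. So the law of $V_k(X)$ is obtained from the Euclidean $k$-DD by a Markov kernel that does not depend on the source. Under the hypotheses of the corollary, either the vectors $D_k$ or the vectors $V_k$ therefore have $\eps$-close laws.

If $P,P'$ are $\eps$-close discrete laws, then $Z_s(P')\le e^\eps Z_s(P)$ and $H(P')\le-\sum P'\log P\le e^\eps H(P)$. The theorem now gives the inequality for $d_I^+$, and also
\[
(k-1)R_s(Y)\le kR_s(X)+g\qquad(0<s<1).
\]
Let $d>d_O^+(X)$, and put $d'=(kd+g)/(k-1)>d$ and $s=d'/(d'+\nu)$. Lemma~\ref{lem:quant}(b) gives $R_s(X)\le d$. Hence $R_s(Y)\le d'$, and Lemma~\ref{lem:quant}(a) gives $d_O^+(Y)\le d'$. Let $d$ decrease to $d_O^+(X)$. The last two inequalities of the corollary follow by symmetry, since $d_I^+,d_O^+\le n$. \qed

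\subsection{From finite groups to scalar sources}

All three constructions use the same two steps. We first move from $\Z_p$ to $\Z$ with a band-limited envelope, as in the examples of \citet{yi} and \citet{jk}. We then use the resulting integers as digits.

Let $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$, and let $\phi$ be the multiple of $\prod_{i\ge1}\operatorname{sinc}^2(x/(2i^2))$ with integral one. Its Fourier transform $\int\phi(x)e^{-2\pi i\omega x}dx$ vanishes for $|\omega|>\sum_i1/(2i^2)=\pi^2/12$. Each factor is at most $1$, and those with $2i^2\le|x|$ are at most $\pi^{-2}$. Hence $0\le\phi(x)\le Ce^{-\sqrt{|x|}}$. Given $p\ge2$, put
\begin{equation}\label{eq:w}
w(u)=\frac1k\,\phi\Big(\frac{u}{kp}\Big)\le\frac Ck\,e^{-\sqrt{|u|/(kp)}} .
\end{equation}
The \emph{lift} of a law $\alpha$ on $\Z_p^m$ is the function $\tilde\alpha(u)=\alpha(u\bmod p)\prod_{i=1}^mw(u_i)$ on $\Z^m$.

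\begin{lemma}[Lifting]\label{lem:lift}
The function $w$ sums to one on every residue class modulo $p$. So lifting is a Markov kernel that acts independently on the coordinates, and $\tilde\alpha$ reduces to $\alpha$ modulo $p$. If $\alpha,\beta$ have $\eps$-close $k$-wise difference laws, so do $\tilde\alpha,\tilde\beta$. For $m=1$, $U\sim\tilde\alpha$, $q\ge1$ and $0<s<1$,
\[
\E|U|^q\le C_q(kp)^q,\qquad Z_s(\tilde\alpha)\le Cks^{-2}Z_s(\alpha),\qquad H(\tilde\alpha)\le H(\alpha)+C\log k,
\]
where $C$ is absolute and $C_q$ depends only on $q$.
\end{lemma}

\begin{proof}
A product $W$ of between one and $k$ translates of $w$ has Fourier transform supported in a compact subset of $(-1/p,1/p)$. By Poisson summation, the sum of $W$ over any residue class modulo $p$ is $p^{-1}\int W$. For $W=w$ this equals one.

For $t_1=0$ and $t_2,\dots,t_k\in\Z^m$, apply this identity in each coordinate to obtain
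\[
\sum_{u\in\Z^m}\prod_{i=1}^k\tilde\alpha(u+t_i)=c(t)\sum_{a\in\Z_p^m}\prod_{i=1}^k\alpha(a+t_i),
\]
where $c(t)\ge0$ does not depend on $\alpha$. The two sums are the point probabilities of the two difference laws, so closeness is preserved.

On a residue class, the numbers $x=u/(kp)$ have spacing $1/k$. Hence $\sum e^{-s\sqrt{|x|}}\le1+4k/s^2$ on each class. With \eqref{eq:w}, this gives the bounds on the moments and on $Z_s$. It also shows that on each class the law $w$ has entropy $H\le H_{1/2}\le C\log k$.
\end{proof}

\begin{lemma}[Digit expansions]\label{lem:digits}
Let $b_j\ge2$ be integers, put $\delta_j=(b_1\cdots b_j)^{-1}$, and assume $\log b_{j+1}=o(\log(1/\delta_j))$. Let $U_j$ be independent integer variables such that, for every $q\ge1$, $\sup_j\E|U_j/b_j|^q<\infty$. Then $X=\sum_{j\ge1}\delta_jU_j$ is a source, and the following hold.
\begin{itemize}
\item[(a)] $R_s(X)\le\limsup_J\sum_{j\le J}H_s(U_j)\big/\sum_{j\le J}\log b_j$ for $0<s\le1$.
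\item[(b)] If $U_j'$ is another such sequence, and $U_j,U_j'$ have $\eps_j$-close $k$-wise difference laws, then the two series have $(\sum_j\eps_j)$-close $k$-wise difference laws.
\item[(c)] If $\Prob(U_j\equiv a\bmod b_j)\le b_j^{-d}$ for all $j$ and $a$, then intervals of length $r$ have probability at most $r^{d-o(1)}$, uniformly as $r\to0$.
\item[(d)] If $U_j$ has law $\tilde\beta_j$, where the laws $\beta_j$ on $\Z_{b_j}$ have summable total variation distances from uniform, then $X$ is absolutely continuous.
\end{itemize}
\end{lemma}

\begin{proof}
Write the $J$th partial sum as $\delta_JS_J$, so that $S_0=0$ and $S_J=b_JS_{J-1}+U_J$. The remainder is independent of $S_J$ and has $L^q$ norm $O(\delta_J)$. So $X$ is a source. Lemma~\ref{lem:approx} gives (a) along the scales $\delta_J$, and the growth condition on $b_j$ extends it to all scales. Part (b) holds because $D_k(X)=\sum_j\delta_jD_k(U_j)$ with independent terms.

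For (c), the event $S_J=v$ forces $U_J\equiv v\bmod b_J$. Thus
$\max_v\Prob(S_J=v)\le b_J^{-d}\max_v\Prob(S_{J-1}=v)$, and by induction this maximum is at most $\delta_J^d$. Condition on the remainder. An interval of length $r\in[\delta_{J+1},\delta_J)$ then allows at most one value of $S_J$, so its probability is at most $\delta_J^d=r^{d-o(1)}$.

For (d), let $X^*$ be the series whose digits are lifts of uniform laws. By induction its integers $S_J^*$ are uniform modulo $1/\delta_J$. So $X^*$ is uniform modulo $1$, and in particular absolutely continuous. Lifting does not increase total variation distance. By the Borel--Cantelli lemma, we can couple the digits so that almost surely only finitely many differ. Then $X-X^*\in\mathbb Q$, and $\Prob(X\in N)\le\Prob(X^*\in N+\mathbb Q)=0$ for every Lebesgue null set $N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:close}: sharpness under relative error}

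\begin{lemma}\label{lem:random}
Fix $k$. For every sufficiently large $p$, with $\eta=(\log p)^{-2}$, there are laws $\alpha,\beta$ on $\Z_p$ such that:
\begin{itemize}
\item[(i)] their $k$-wise difference laws are $O_k(\eta)$-close;
\item[(ii)] $\max\alpha\le p^{-1+1/k}$, and $\alpha$ is supported on at most $p^{1-1/k}(\log p)^{12}$ points;
\item[(iii)] $\beta$ is within total variation distance $2\eta$ of the uniform law.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\theta=p^{-1/k}(\log p)^3$ and $a=\theta/\eta^4$. Choose independent random sets $A,B\subset\Z_p$, which contain each point independently with probabilities $a$ and $\theta$ respectively. Define
\[
\zeta=\frac\eta\theta\,\one_B,\qquad \xi=\frac{1-\eta}{a}\,\one_A+\zeta,\qquad \xi'=1-\eta+\zeta .
\]
At each point, $\xi$ and $\xi'$ have mean one and lie in $[0,1/\theta]$. For $i\ge2$, the $L^i$ norms of the values at one point satisfy
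\[
1\le\|\one_A/a\|_i=\eta^{3-4/i}\|\zeta\|_i\le\eta\|\zeta\|_i .
\]
By Minkowski's inequality, the $i$th moments of $\xi$ and of $\xi'$ both lie between $\|\zeta\|_i^i$ and $(1+\eta)^i\|\zeta\|_i^i$.

For $t\in\Z_p^j$ with $1\le j\le k$, put $\Gamma(t)=\sum_u\prod_{i=1}^j\xi(u+t_i)$, and define $\Gamma'(t)$ from $\xi'$ in the same way. Group equal entries of $t$. Then $\E\Gamma(t)$ is $p$ times the product of the moments whose orders are the group sizes. So $\E\Gamma(t)$ and $\E\Gamma'(t)$ are at least $p$, and they agree within a factor $(1+\eta)^k$.

Each summand of $\Gamma(t)$ lies in $[0,\theta^{-k}]$ and shares a point of $\Z_p$ with fewer than $k^2$ others. We can therefore split the summands into $k^2$ classes, each consisting of independent variables. Apply the Chernoff bound to each class, with deviation $\eta k^{-2}\E\Gamma(t)$, to get
\[
\Prob\big(|\Gamma(t)-\E\Gamma(t)|>\eta\,\E\Gamma(t)\big)\le2k^2\exp\Big(-\frac{\eta^2p\theta^k}{3k^4}\Big)\le2k^2\exp\Big(-\frac{\log^2p}{3k^4}\Big).
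\]
The same holds for $\Gamma'$, and there are at most $kp^k$ tuples $t$. By Markov's inequality, $|A|+|B|\le ap\log p$ except with probability $2/\log p$. For large $p$ we may thus fix $A,B$ for which this size bound holds and none of the deviations occurs.

Let $\alpha,\beta$ be $\xi,\xi'$ normalized to total mass one. By the case $j=1$, the normalizing sums lie in $[(1-\eta)p,(1+\eta)p]$. The case $j=k$ then gives (i). The size bound and $\max\alpha\le1/((1-\eta)p\theta)$ give (ii). Finally $\beta\ge(1-\eta)/((1+\eta)p)$ everywhere, which gives (iii).
\end{proof}

Take $b_j=2^{j+j_0}$, and use as digits the lifts of the laws that Lemma~\ref{lem:random} gives for $p=b_j$. The corresponding values of $\eta$ have sum $O(1/j_0)$. For large $j_0$, Lemmas~\ref{lem:lift} and~\ref{lem:digits} give two scalar sources with $(\eps/n)$-close difference laws. The second is absolutely continuous. The digits of the first satisfy
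\[
H_s(U_j)\le(1-1/k)\log b_j+12\log\log b_j+O_{k,s}(1).
\]
Let $X$ and $Y$ each consist of $n$ independent copies of the respective scalar source. Their difference laws are $\eps$-close and $Y$ is absolutely continuous. By Lemma~\ref{lem:digits}(a) and (c),
\begin{equation}\label{eq:regular}
R_s(X)\le d\quad(0<s\le1),\qquad \sup_xF(r;x)\le r^{d/\nu-o(1)}\ \text{ for the source } X .
\end{equation}

The second bound gives $d_I^-(X)\ge d$ and $F(r)\le r^{d/\nu-o(1)}$. It also gives $d_O^-(X)\ge d$, since $L$ codewords cover at most half of the mass within some distortion $L^{-\nu/d-o(1)}$. The first bound and Lemma~\ref{lem:quant}(a) give $d_I^+(X)\le d$ and $d_O^+(X)\le d$. By Jensen's inequality, for a constant $C$,
\[
F(C\delta^\nu)\ge\sum_v\Prob([X]_\delta=v)^2\ge e^{-H([X]_\delta)}=\delta^{d+o(1)} .
\]
So $\underline d_Q(X)=d_I(X)=d_O(X)=d$. The two PDDs agree within a factor $e^\eps$, so $\underline d_Q(Y)=d$.

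An absolutely continuous source with finite moments has $d_I=n$ \citep{renyi}. By the Lebesgue differentiation theorem, there are a constant $C$ and a set of $Y$-probability at least $1/2$ on which $F(r;y)\le Cr^{n/\nu}$ for all $r$. The covering argument above, applied to this set, gives $d_O^-(Y)\ge n$. Since $R_s(Y)\le n$, Lemma~\ref{lem:quant}(a) gives $d_O(Y)=n$.

Finally let $\nu<d$. Lemma~\ref{lem:quant}(c) and $\mu_Q\ge\mu_O$ give $d_Q(X)=d$ and $d_Q(Y)=n$. For $q\le1/2$ we have $(1-q)^{\lfloor1/q\rfloor}\ge1/4$, and therefore $G(q)\le4\mu_Q(\lfloor1/q\rfloor)$. In the other direction, the bounds on $F(r;\cdot)$ give $G(q)\ge q^{\nu/d+o(1)}$ for $X$ and $G(q)\ge cq^{\nu/n}$ for $Y$. Hence $\overline d_Q(X)=d$ and $\overline d_Q(Y)=n$. \qed

\subsection{Proof of Theorem~\ref{thm:quant}: equal laws and quantization dimension}

\emph{The digits.} Let $p=k+1$. For $\theta\in\R$ define a law on $\Z_p$ by
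\[
\alpha_\theta(u)=\frac2p\,\sin^2\frac{\pi(u+\theta)}{p}.
\]
A product of $k$ translates of $\alpha_\theta$ is a trigonometric polynomial of degree at most $k<p$ in $2\pi(u+\theta)/p$. Its sum over $u\in\Z_p$ is $p$ times its constant term. So the $k$-wise difference law of $\alpha_\theta$ does not depend on $\theta$.

Let $s=\lambda/\log p$, where $\lambda\in(0,1/4]$ will depend only on $\nu$ and satisfy $\nu\lambda\le1$. Then $s\le1/4$, and $f(x)=\sin^{2s}(\pi x/p)$ is concave on $[0,p]$. Every term of the sum
\[
\sum_{u=0}^{p-1}\Big(f(u+\tfrac12)-\frac{f(u)+f(u+1)}2\Big)
\]
is therefore nonnegative. We have $f(0)=0$, $f(1)\le\sqrt2f(1/2)$ and $f(1/2)\ge p^{-2s}\ge e^{-1/2}$. So the first term is at least $(1-2^{-1/2})e^{-1/2}>1/6$, and by symmetry so is the last. Since $\sum_{u<p}f(u)\le p$, we obtain $Z_s(\alpha_{1/2})\ge(1+\frac1{3p})Z_s(\alpha_0)$.

The average of $Z_s(\tilde\alpha_{\theta+a})$ over $a\in\{0,\dots,p-1\}$ equals $Z_s(\alpha_\theta)\,p^{-1}\sum_uw(u)^s$. We can thus choose integers $a,a'$ so that $P=\tilde\alpha_a$ and $P'=\tilde\alpha_{1/2+a'}$ satisfy
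\[
Z_s(P')\ge\Big(1+\frac1{3p}\Big)Z_s(P).
\]
Let $b=\lceil Z_s(P)^{1/(\nu s)}\rceil$. Let $X$ and $Y$ be the series $\sum_jb^{-j}U_j$ with i.i.d.\ digits of laws $P$ and $P'$ respectively. By Lemmas~\ref{lem:lift} and~\ref{lem:digits}, they have equal $k$-wise difference laws, and $R_s(X)\le d:=\nu s/(1-s)$. Lemma~\ref{lem:quant}(a) gives $d_O^+(X)\le d$. Note that $d\ge\nu\lambda/\log p$.

\emph{Choice of $\lambda$.} We have $Z_s(P)\ge Z_s(\alpha_0)\ge(p/2)^{3/4}\ge p^{1/4}$, so $\log b\ge(\log p)^2/(4\nu\lambda)$. For any fixed $M$, a sufficiently small $\lambda$ therefore gives $b\ge(p/s)^M$ for all $p\ge3$. By \eqref{eq:w},
\[
\sum_{|u|>b/4}P'(u)^s\le C\sum_{|u|>b/4}e^{-s\sqrt{|u|}/p}\le\frac{C'(p/s)^4}{b},\qquad \E|Y|\le\frac{Cp^2}{b-1}.
\]
Fix a large absolute $M$, and then $\lambda$, so that the first quantity and $1/(b-1)$ are both at most $1/(12p)$, and $\E|Y|\le1/8$. Since $\nu s\le1$, we have $b^{\nu s}\le(1+\frac1{12p})Z_s(P)$. Hence
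\begin{equation}\label{eq:z}
z:=\sum_{|u|\le b/4}P'(u)^s\ge\Big(1+\frac1{4p}\Big)Z_s(P)\ge e^\gamma b^{\nu s},\qquad \gamma=\log\Big(1+\frac1{8p}\Big).
\end{equation}

\emph{Lower bound for $Y$.} We use the counting argument for self-similar measures \citep[cf.][]{gl}. Define the law $\pi(u)=P'(u)^s/z$ on $\{|u|\le b/4\}$, and put $h=H(\pi)$ and $\ell=-\sum_u\pi(u)\log P'(u)$. Then $\ell\ge h$ and $h=s\ell+\log z>0$. By Lemma~\ref{lem:lift} and $z\ge1$,
\[
h\le H_{1/2}(\pi)\le2\log Z_{s/2}(P')\le C_\nu\log p .
\]
By the law of large numbers under $\pi$, there are $M_J=e^{J(h+o(1))}$ words $(u_1,\dots,u_J)$ with $|u_j|\le b/4$, each having probability at least $e^{-J(\ell+o(1))}$ under $P'$. Their partial sums $\sum_{j\le J}b^{-j}u_j$ are distinct multiples of $b^{-J}$. The remainder of the series is an independent copy of $b^{-J}Y$, so it has absolute value at most $b^{-J}/4$ with probability at least $1/2$.

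A codeword is at distance less than $b^{-J}/2$ from at most one of these partial sums. For $L\le M_J/2$ it follows that
\[
\mu_O(L)\ge\frac{M_J}{4}\,e^{-J(\ell+o(1))}\,(b^{-J}/4)^\nu .
\]
Take the least $J$ with $M_J\ge2L$. This gives $d_O^-(Y)\ge\nu h/(\ell-h+\nu\log b)$. By \eqref{eq:z}, $s(\ell+\nu\log b)\le h-\gamma$. Therefore
\[
d_O^-(Y)\ge\frac{\nu sh}{(1-s)h-\gamma}\ge d\Big(1+\frac\gamma h\Big)\ge d\Big(1+\frac{c_\nu}{k\log k}\Big).
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:info}: equal laws and information dimension}

It suffices to treat $n=1$ and then take independent coordinates.

\emph{Two finite laws.} Put $m=2k+2$, and identify $\Z_2^{m-1}$ with the multiplicative group $\{\pm1\}^{m-1}$. For $\sigma=\pm1$ define
\[
x_m=\sigma x_1\cdots x_{m-1},\qquad S=x_1+\dots+x_m,\qquad \alpha_\sigma(x_1,\dots,x_{m-1})=2^{1-m}S^2/m .
\]
For uniform $(x_1,\dots,x_{m-1})$, any $m-1$ of the $m$ signs are independent and uniform. So the mean of a polynomial of degree less than $m$ in these signs does not depend on $\sigma$. In particular both $\alpha_\sigma$ are probability laws, and they have the same one-coordinate marginals. A translation multiplies each of the $m$ signs by a constant that does not depend on $\sigma$. A product of $k$ translates of $\alpha_\sigma$ is thus a polynomial of degree at most $2k<m$ with coefficients independent of $\sigma$. Hence $\alpha_+$ and $\alpha_-$ have equal $k$-wise difference laws.

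To compare their entropies, now let all $m$ signs be independent and uniform, and put $\chi=x_1\cdots x_m$. Then $\E\chi=\E\chi S^2=0$, and
\[
\Delta:=|H(\alpha_+)-H(\alpha_-)|=\frac2m\,\big|\E[\chi S^2\log S^2]\big| .
\]
For real $y$ we have
\[
y^2\log y^2=4\int_0^\infty\frac{\cos yt-1+y^2(1-\cos t)}{t^3}\,dt .
\]
Indeed, for $y\ne0$ the integral from $\eta$ to $\infty$ equals $y^2\int_\eta^{|y|\eta}(1-\cos t)t^{-3}dt$, which tends to $\frac12y^2\log|y|$ as $\eta\to0$. Also $\E[\chi\cos tS]=(-1)^{m/2}\sin^mt$. Restricting the integral to $|t-\pi/2|\le m^{-1/2}$, we find
\[
\Delta=\frac8m\int_0^\infty\frac{\sin^mt}{t^3}\,dt\ge ck^{-3/2}.
\]

Lift both laws to $\Z^{m-1}$. The entropy added by lifting is a sum over coordinates and depends only on the one-coordinate marginals, so it is the same for both. By Lemma~\ref{lem:lift}, we obtain laws $P,P'$ on $\Z^{m-1}$ with equal $k$-wise difference laws and
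\[
H(P')=H(P)+\Delta\le Ck\log k .
\]

\emph{Hashing.} Put $h=H(P)+\Delta/2$, and choose primes $b_j\in[e^{jh},2e^{jh}]$. Let $\mathcal T_j$ be the set of $u\in\Z^{(m-1)j}$ with
\[
(P')^{\otimes j}(u)\le e^{-j(h+\Delta/4)}\qquad\text{and}\qquad\|u\|_\infty<b_j/2 .
\]
Under $(P')^{\otimes j}$, the complement of $\mathcal T_j$ has probability exponentially small in $j$. For the first condition this is the Chernoff bound for the lower tail of a sum of i.i.d.\ nonnegative variables with mean $H(P')=h+\Delta/2$. For the second it follows from Markov's inequality.

We use the leftover hash lemma \citep{ill} in the following form. Suppose a discrete law has all point probabilities at most $\kappa$. Suppose a random map into a set of size $b$ sends any two distinct points of its support to the same value with probability at most $1/b$. Then the expected total variation distance of the image law from uniform is at most $\frac12\sqrt{\kappa b}$.

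Distinct points of $\mathcal T_j$ are distinct modulo $b_j$. So the lemma applies to the map $u\mapsto\langle v,u\rangle\bmod b_j$, with $v$ uniform, and to $(P')^{\otimes j}$ conditioned on $\mathcal T_j$. Here $\kappa b_j=O(e^{-j\Delta/4})$ for large $j$. We can therefore fix homomorphisms $\Z^{(m-1)j}\to\Z_{b_j}$ under which the images $\beta_j'$ of $(P')^{\otimes j}$ have summable total variation distances from uniform. Let $\beta_j$ be the image of $P^{\otimes j}$ under the same homomorphism. Products and homomorphisms preserve equality of difference laws, so $\beta_j$ and $\beta_j'$ have equal $k$-wise difference laws. Moreover $H(\beta_j)\le jH(P)$.

Let $X$ and $Y$ be the digit expansions with bases $b_j$ and digit laws $\tilde\beta_j$ and $\tilde\beta_j'$. By Lemmas~\ref{lem:lift} and~\ref{lem:digits}, their $k$-wise difference laws are equal, $Y$ is absolutely continuous, and
\[
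d_I^+(X)\le\limsup_{J\to\infty}\frac{\sum_{j\le J}(jH(P)+C\log k)}{\sum_{j\le J}jh}=1-\frac{\Delta}{2h}\le1-\frac{c}{k^{5/2}\log k}.
\]
This proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:circle}: bounded sources}

Since $\|\psi(x)-\psi(x')\|_2=2|\sin\pi(x-x')|$, the Euclidean $k$-DD of $\psi(X)$ is an image of the difference law of $X$. This gives closeness. The map $\psi$ is Lipschitz, so it does not increase $d_I^\pm$ or $d_O^\pm$.

Conversely, $[X]_\delta$ can take only boundedly many values once $[\psi(X)]_\delta$ and $\lfloor X\rfloor$ are known, and $H(\lfloor X\rfloor)<\infty$. So $d_I^\pm$ is preserved. Given $L$ codewords for $\psi(X)$, move each to a nearest point of the circle. This at most doubles its distance to any point of the circle. Fix $\eta>0$, and use all preimages of these points in $[-L^\eta-1,L^\eta+1]$ as codewords for $X$. There are $O(L^{1+\eta})$ of them. Their distortion is at most a constant times the original one, plus $\E[(|X|+1)^\nu;\,|X|>L^\eta]$. The last term decays faster than every power of $L$. Hence $d_O^\pm(X)\le(1+\eta)\,d_O^\pm(\psi(X))$, and we let $\eta\to0$. \qed

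\end{document}
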